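\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{Multi-Kernel Polar Codes: Scaling Exponents\\ and the Order of the Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error exponent of a multi-kernel polar code is a weighted mean of the exponents of its kernels. In this paper, we show that the scaling exponent obeys no such law. We consider successive cancellation decoding with block error probability $1/N$, on any binary memoryless symmetric channel of capacity strictly between $0$ and $1$. For every finite table of transition costs in $[0,1/2]$, we construct large binary kernels whose gap to capacity, in any order, is given up to a factor $N^{\pm\delta}$ by the cheapest path that reads this order. In particular, two kernels with arbitrarily large scaling exponents can reach a scaling exponent close to $4$ when they alternate. Finally, we prove that when the kernels are part of the input, a near-optimal order cannot be found in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
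\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} are generated by rows of a Kronecker power of a kernel, and kernels are compared through two numbers. The error exponent $E$ describes the decay $2^{-N^E}$ of the error probability at a fixed rate \cite{ksu}. The scaling exponent $\mu$ describes the decay $N^{-1/\mu}$ of the gap to capacity, and hence the length that a code needs. Ar{\i}kan's kernel has $\mu\approx3.627$ on the erasure channel \cite{hau,mhu}. Large kernels approach the optimal value $2$ on that channel \cite{fhmv}, and on other channels when they are adapted to each synthetic channel \cite{gry,wd}.

Multi-kernel polar codes \cite{mk} use different kernels in one Kronecker product. Benammar, Bioglio, Gabry and Land \cite{source} showed that their error exponent is a weighted mean of the exponents of the kernels; see also \cite{leeyang} for two factors. By that measure, a mixture never beats its best constituent, and the order of the factors is irrelevant. The construction, however, was introduced for finite lengths, where the order does affect performance. It is chosen by trying the candidates, for lack of a theoretical rule \cite{arch}. Scaling exponents of some product kernels were evaluated numerically in \cite{product}. This leaves two questions: can a mixture approach capacity faster than each of its kernels, and how should the kernels be ordered?

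In this paper, we answer the first question positively and show that the second has no general efficient answer. Our main theorem states that kernels can simulate any finite automaton with transition costs in $[0,1/2]$, in the sense that $1/\mu$ is, up to an arbitrarily small error, the cost per letter of the sequence of kernels. The same kernels work on all binary memoryless symmetric (BMS) channels that are neither perfect nor useless. It follows that mixing can improve on both constituents by an unbounded factor, that reordering the same factors can cancel the whole gain, and that any periodic order can be made essentially the only good one. The construction also shows that ordering a given list of kernels is hard under randomized reductions.

These results concern successive cancellation (SC) decoding with block error probability $1/N$. The kernels are large and partly random, and we do not claim a gain for the small kernels used in practice. For those of \cite{source}, we show that on erasure channels little can be gained over Ar{\i}kan's kernel.

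The proof borrows the random kernels and the potential function of \cite{fhmv,gry}, the quantization of channels by degrading and upgrading \cite{talvardy,wg}, and universal hashing \cite{ill}. What we add is a \emph{switch}: a group of rows that holds back polarization when the capacity lies in a prescribed interval, sends the capacity to another prescribed interval, and polarizes otherwise.

Section II fixes the model. Section III proves the main theorem and derives the gain from mixing, and Section IV deals with the choice of the order. The kernels are built in the appendices.

\section{System model and code definition}
Logarithms are to base $2$, and $h_2$ is the binary entropy function.

\subsection{Channel model}
A BMS channel $W$ is equivalent to a binary symmetric channel with a random crossover probability $\theta\in[0,1/2]$ known to the receiver. Its equivocation, capacity, Bhattacharyya parameter and bit error probability are
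\begin{align*}
H(W)&=\Ex\, h_2(\theta), & I(W)&=1-H(W),\\
Z(W)&=2\,\Ex\sqrt{\theta(1-\theta)}, & P_e(W)&=\Ex\,\theta .
\end{align*}
We also set $\kappa(W)=\Ex(1-2\theta)^2$. We use the standard bounds
\begin{equation}\label{eq-std}
\tfrac{\kappa}{2}\le I\le\kappa,\quad Z^2\le H\le Z,\quad 2P_e\le H\le h_2(P_e).
\end{equation}
Moreover, $W$ is a degraded version of the binary erasure channel (BEC) of capacity $\Ex(1-2\theta)\le\sqrt{2I(W)}$. We call $W$ \emph{nontrivial} if $0<I(W)<1$.

\subsection{Multi-kernel code construction}
A kernel is an invertible binary $l\times l$ matrix $T$. Let $U$ be uniform on $\Ft^l$, let $X=UT$, and let $Y$ be the output of $l$ copies of $W$ with input $X$. The synthetic channel $W_i$ has input $U_i$ and output $(Y,U_1^{i-1})$. It is a BMS channel, it is a BEC if $W$ is one, and
\begin{equation}\label{eq-cons}
\sum_{i=1}^l I(W_i)=l\,I(W).
\end{equation}
Since $U=XT^{-1}$, a kernel is the same thing as an ordered basis $U_1,\dots,U_l$ of the linear forms in $X$. The partial distance $D_i$ is the least weight of a vector on which $U_1,\dots,U_{i-1}$ vanish and $U_i$ does not. The error exponent is $E(T)=\frac1l\sum_i\log_l D_i$ \cite{ksu}. The two synthetic channels of Ar{\i}kan's kernel $T_2$ are denoted by $W^-$ and $W^+$.

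A \emph{library} is a finite family of kernels $(T^{(\sigma)})_{\sigma\in\Sigma}$. An \emph{order} $\bs=\sigma_1\dots\sigma_m$ defines the transformation matrix
\begin{equation*}
G_N=T^{(\sigma_1)}\otimes\dots\otimes T^{(\sigma_m)} .
\end{equation*}
Its $N$ synthetic channels $W_{b_1,\dots,b_m}$ are obtained by taking the synthetic channel $b_1$ of $T^{(\sigma_1)}$, then the synthetic channel $b_2$ of $T^{(\sigma_2)}$, and so on. A code is specified by an information set $\mathcal I$. Its block error probability under SC decoding lies between $\max_{b\in\mathcal I}P_e(W_b)$ and $\sum_{b\in\mathcal I}P_e(W_b)$.

\subsection{Gap to capacity}
\begin{definition}
Let $R$ be the largest rate of an information set of $G_N$ whose SC block error probability over $W$ is at most $1/N$. The gap to capacity is $\Delta=I(W)-R$. When it is positive, we put
\begin{equation*}
\rho(W,G_N)=-\frac{\log\Delta}{\log N}.
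\end{equation*}
\end{definition}
The scaling exponent is the asymptotic value of $1/\rho$. Our statements locate $\rho$ within an arbitrarily small $\delta$ for all large $m$, and do not assume that it converges.

\begin{lemma}\label{lem-gap}
Let $b$ be a uniform index and $J=I(W_b)H(W_b)$. For $N\ge2$ and $0<\eta\le1$,
\begin{equation*}
\Ex J-2h_2(1/N)\ \le\ \Delta\ \le\ N^{2\eta}\,\Ex J^\eta .
\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq-cons}, every set $\mathcal I$ satisfies
\begin{equation*}
NI(W)-|\mathcal I|=\sum_{b\notin\mathcal I}I(W_b)-\sum_{b\in\mathcal I}H(W_b).
\end{equation*}
The right side is at least $N\,\Ex J-2\sum_{b\in\mathcal I}H(W_b)$. If $\mathcal I$ meets the error constraint, then $H(W_b)\le h_2(1/N)$ on $\mathcal I$, which gives the lower bound. The set $\{b:H(W_b)\le N^{-2}\}$ meets the constraint, and $I(W_b)\le N^{2\eta}J^\eta$ outside it. This gives the upper bound.
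\end{proof}

\section{Scaling exponents of multi-kernel polar codes}
In this section, we show that the polarization process can be made to run a given automaton. Each state of the automaton is represented by an interval of capacities.

\subsection{Definitions}
\begin{definition}[Cost table]
A cost table on the alphabet $\Sigma$ consists of a finite set of states $Q$ and numbers $c_\sigma(s,s')\in[0,1/2]$, for $\sigma\in\Sigma$ and $s,s'\in Q$. The cost of an order is
\begin{equation*}
c(\bs)=\min_{s_0,\dots,s_m\in Q}\ \sum_{k=1}^m c_{\sigma_k}(s_{k-1},s_k).
\end{equation*}
\end{definition}

Let $g_a(W)$ be the channel that sends its input through $a$ independent copies of $W^-$. These channels carry the process from one interval to another. Below, $\mathcal W$ is either the class of all BMS channels or the class of all BECs.

\begin{definition}[State system]\label{def-state}
A state system of size $B$ for $\mathcal W$ assigns to each $s\in Q$ a \emph{core} $C_s=[p_s,q_s]$, and to each pair $s,s'$ a set $\mathcal A_{s,s'}$ of positive integers not exceeding $B/2$, with $\sum_{s,s'}|\mathcal A_{s,s'}|\le B$. The \emph{zones} $A_s=[p_s-\frac1B,q_s+\frac1B]$ are disjoint subsets of $[\frac1B,1-\frac1B]$, and the following hold for $W\in\mathcal W$.
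\begin{enumerate}
\item[(S1)] If $I(W)\in A_s$ and $a\in\mathcal A_{s,s'}$, then $I(g_a(W))$ lies in $[\frac1B,1-\frac1B]$, at distance at least $\frac1B$ from every zone other than $A_{s'}$.
\item[(S2)] If $I(W)\in C_s$, then for each $s'$ some $a\in\mathcal A_{s,s'}$ has $I(g_a(W))\in[p_{s'}+\frac1B,q_{s'}-\frac1B]$.
\end{enumerate}
\end{definition}
By (S2), no $\mathcal A_{s,s'}$ is empty, so that $|Q|\le B$.

\begin{lemma}\label{lem-state}
Every finite set $Q$ has a state system for the class of BMS channels, with $q_s=2p_s$ for all $s$. It also has an explicit state system of size $O(|Q|^4)$ for the class of BECs.
\end{lemma}
The proof is in Appendix~\ref{app-state}. From now on, we fix $0<\eta\le1/100$ and use the potential
\begin{equation*}
\varphi(W)=\bigl(I(W)H(W)\bigr)^\eta .
\end{equation*}
The next lemma, proved in Appendix~\ref{app-kernel}, provides the kernel for one letter.

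\begin{lemma}\label{lem-kernel}
There is $l_0(\eta)$ with the following property. Consider a state system of size $B$ for $\mathcal W$, costs $c(s,s')\in[0,1/2]$, and an integer $l\ge\max(l_0,B^{1/\eta})$. Then there is an $l\times l$ kernel $T$ with $E(T)\ge1-\eta$ such that, for every $W\in\mathcal W$:
\begin{enumerate}
\item $W_1$ and $W_2$ are equivalent to $W^-$ and $W^+$.
\item If $I(W)\in C_s$, then for each $s'$ at least $l^{1-c(s,s')-3\eta}$ indices $i$ have $I(W_i)\in C_{s'}$.
\item The indices split into a set $\mathcal J_*$ and sets $\mathcal J_{s'}$, $s'\in Q$, with
\begin{equation}\label{eq-rest}
\frac1l\sum_{i\in\mathcal J_*}\varphi(W_i)\le l^{-1/2+14\eta}\varphi(W).
\end{equation}
If $I(W)$ is in no zone, the sets $\mathcal J_{s'}$ are empty. If $I(W)\in A_s$, then
\begin{equation}\label{eq-special}
\frac1l\sum_{i\in\mathcal J_{s'}}\varphi(W_i)\le l^{-c(s,s')+10\eta}\varphi(W),
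\end{equation}
and for $i\in\mathcal J_{s'}$, $I(W_i)$ is in no zone other than $A_{s'}$.
\end{enumerate}
Such a kernel can be sampled in time polynomial in $l$, with failure probability at most $1/l$.
\end{lemma}

\subsection{Proof of the scaling law}
Given a cost table and a state system, we apply Lemma~\ref{lem-kernel} to each $c_\sigma$ with the same $l$. This defines a library, for which $N=l^m$.

\begin{lemma}\label{lem-process}
For this library, every $W\in\mathcal W$ and every order satisfy
\begin{equation}\label{eq-upper}
\Delta\le l^{-c(\bs)}N^{17\eta}.
\end{equation}
If some channel $W_{b_1,\dots,b_k}$, with $k\ge0$, has its capacity in a core and $m\ge(k+3)/\eta$, then
\begin{equation}\label{eq-lower}
\Delta\ge l^{-c(\bs)}N^{-4\eta}.
\end{equation}
\end{lemma}
\begin{proof}
Let $v_k(s)$ be the least cost of a path that starts from $s$ and reads $\sigma_{k+1}\dots\sigma_m$. We add a state $*$, with $v_m(*)=0$ and $v_k(*)=\frac12+\min_{s\in Q}v_{k+1}(s)$ for $k<m$. As no cost exceeds $1/2$, we have $v_k(s)\le v_k(*)$. For a channel $V$, let $v_k(V)$ be $v_k(s)$ if $I(V)\in A_s$, and $v_k(*)$ if $I(V)$ is in no zone.

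Apply $T^{(\sigma_{k+1})}$ to $V\in\mathcal W$. Every index $i$ satisfies
\begin{equation*}
\tfrac12+v_{k+1}(V_i)\ge v_k(*)\ge v_k(V).
\end{equation*}
If $I(V)\in A_s$ and $i\in\mathcal J_{s'}$, then $v_{k+1}(V_i)\ge v_{k+1}(s')$, so
\begin{equation*}
c_{\sigma_{k+1}}(s,s')+v_{k+1}(V_i)\ge v_k(V).
\end{equation*}
Since $l^{14\eta}+|Q|\,l^{10\eta}\le l^{15\eta}$, \eqref{eq-rest} and \eqref{eq-special} give
\begin{equation*}
\frac1l\sum_{i=1}^l\varphi(V_i)\,l^{-v_{k+1}(V_i)}\le l^{15\eta}\,\varphi(V)\,l^{-v_k(V)} .
\end{equation*}
Iterating this bound, and using $v_0(W)\ge c(\bs)$, we obtain $\Ex J^\eta\le l^{-c(\bs)}N^{15\eta}$. Lemma~\ref{lem-gap} now yields \eqref{eq-upper}.

For \eqref{eq-lower}, let $s_0,\dots,s_m$ be a cheapest path. A uniform branch is in a core at depth $k$ with probability at least $l^{-k}$. By item 2) of Lemma~\ref{lem-kernel}, it then moves to $C_{s_{k+1}}$ with probability at least $l^{-1/2-3\eta}$, and makes each later step $j$ of the path with probability at least $l^{-c_{\sigma_j}(s_{j-1},s_j)-3\eta}$. In a core, $J\ge1/(2B)\ge1/l$. Hence
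\begin{equation*}
\Ex J\ge l^{-c(\bs)-3\eta m-k-3/2}\ge2\,l^{-c(\bs)}N^{-4\eta}.
\end{equation*}
Finally, $c(\bs)\le m/2$, so $2h_2(1/N)\le N^{-0.54}\le l^{-c(\bs)}N^{-4\eta}$ if $l_0$ is large. Lemma~\ref{lem-gap} completes the proof.
\end{proof}

\begin{theorem}\label{th-main}
For every cost table, every $\delta>0$ and every sufficiently large $l$, there is a library of binary $l\times l$ kernels, all with error exponent at least $1-\delta$, with the following property. For every nontrivial BMS channel $W$ there is $m_0$ such that every order $\bs$ of length $m\ge m_0$ satisfies
\begin{equation*}
\left|\rho(W,G_N)-\frac{c(\bs)}{m}\right|\le\delta .
\end{equation*}
\end{theorem}
\begin{proof}
Take $\eta=\min(\delta/17,1/100)$ and the first state system of Lemma~\ref{lem-state}. By Lemma~\ref{lem-process}, it suffices to reach a core at a depth that does not depend on the order. Every kernel offers the steps $V\mapsto V^-$ and $V\mapsto V^+$. Fix a state $s$. Since $\kappa(V^-)=\kappa(V)^2$ and $0<\kappa(W)<1$, finitely many minus steps bring the capacity into $(0,p_s)$. Repeated plus steps then drive it to $1$, and each of them at most doubles it. It therefore visits $[p_s,2p_s]=C_s$.
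\end{proof}

When all costs equal $1/2$, the theorem gives the near-optimal scaling familiar from large kernels. Other tables make the exponent depend on the mixture.

\subsection{Examples of kernel mixing}
\begin{corollary}\label{cor-gain}
Let $0\le c_0<1/2$ and $\delta>0$. There are two binary kernels $T$ and $T'$ of the same size, both with error exponent at least $1-\delta$, such that for every nontrivial BMS channel and all large even $m$, $\rho(W,G_N)$ is within $\delta$ of
\begin{equation*}
\begin{cases}
c_0 & \text{if } G_N=T^{\otimes m}\text{ or }G_N=T'^{\otimes m},\\
c_0 & \text{if } G_N=T^{\otimes m/2}\otimes T'^{\otimes m/2},\\
\frac14+\frac{c_0}2 & \text{if } G_N=(T\otimes T')^{\otimes m/2}.
\end{cases}
\end{equation*}
\end{corollary}
\begin{proof}
Let $\Sigma=Q=\{1,2\}$ and $c_\sigma(\sigma,\sigma)=c_0$, and let all other costs be $1/2$. An order with at most one change of letter costs between $c_0m$ and $c_0m+1/2$. In the alternating order, two consecutive steps cannot both cost $c_0$, since the state between them would have to be both $1$ and $2$. A constant path pays $c_0$ at every other step, so the cost is $m(c_0+1/2)/2$. Apply Theorem~\ref{th-main} with $\delta/2$.
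\end{proof}

Thus two kernels with scaling exponent close to $\mu$ can have a product with scaling exponent close to $4\mu/(\mu+2)$. For $c_0=1/4$, both kernels are worse than Ar{\i}kan's on the BEC, while their product, at about $8/3$, is much better. For $c_0=0$, both scaling exponents are at least $1/\delta$, and alternation brings the exponent down to about $4$. The last two matrices in the corollary have the same factors, and so the same error exponent by \cite{source}. We do not know whether the constant $4$ can be lowered.

\section{Choice of the kernel order}
We now show that the best order can follow any local pattern, and that it is hard to find.

\subsection{Definitions}
A \emph{local score} of range $w\ge2$ is a function $f:\Sigma^w\to[0,1]$. The score of an order is
\begin{equation*}
F(\bs)=\sum_{k=w}^m f(\sigma_{k-w+1}\dots\sigma_k).
\end{equation*}

\begin{lemma}\label{lem-local}
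Every local score has a cost table with $|\Sigma|^{w-1}$ states such that $0\le c(\bs)-F(\bs)/(2w)\le1/2$ for all orders.
\end{lemma}
\begin{proof}
Let $Q=\Sigma^{w-1}$. A step from $s$ to $s'$ that reads $\sigma$ is \emph{regular} if $s'$ is the word $s\sigma$ without its first letter. A regular step costs $f(s\sigma)/(2w)$, and any other step costs $1/2$. A path of regular steps costs at most $(F(\bs)+w-1)/(2w)$.

Conversely, consider any path and any window of $w$ consecutive steps. If they are all regular, the last one costs the score of the window divided by $2w$. Otherwise, we charge $1/(2w)$ to an irregular step of the window. Each irregular step is charged at most $w$ times, so the path costs at least $F(\bs)/(2w)$.
\end{proof}

\begin{corollary}\label{cor-local}
For every local score and every $\delta>0$, there is a library such that $|\rho(W,G_N)-F(\bs)/(2wm)|\le\delta$ for every nontrivial BMS channel and all sufficiently long orders.
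\end{corollary}
This follows from Theorem~\ref{th-main} and Lemma~\ref{lem-local}. For instance, fix an order of period $w-1$ and let $f$ be the indicator of its subwords of length $w$. Up to $\delta$, this order has $\rho=1/(2w)$, and any other order loses in proportion to the fraction of its windows that depart from the pattern.

\subsection{Calculation of the best order}
In the \emph{ordering problem}, we are given $m$ binary kernels of a common size and a BEC of rational capacity, such that the gap is positive for every order that uses each kernel once. A \emph{$\delta$-solution} is such an order whose gap is at most $N^\delta$ times the smallest one.

\begin{theorem}\label{th-hard}
There is $\delta_0>0$ such that no randomized polynomial-time algorithm finds $\delta_0$-solutions of the ordering problem with probability $2/3$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{theorem}
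\begin{proof}
In the traveling salesman problem with distances one and two, two vertices of a graph are at distance $1$ if they are adjacent and $2$ otherwise. For some $\epsilon_0>0$, it is $\mathsf{NP}$-hard to approximate the shortest tour within a factor $1+\epsilon_0$ \cite{py,almss}. Fix rationals $\delta_0,\eta>0$, with $\eta\le1/100$, such that $4(\delta_0+21\eta)\le\epsilon_0/2$.

Let $\Sigma$ be the vertex set of a graph with $m\ge3/\eta$ vertices, and let $f(\sigma\sigma')$ be the indicator of adjacency. Lemma~\ref{lem-local} gives a cost table with $m$ states. We use the second state system of Lemma~\ref{lem-state}, so that $l$ can be taken polynomial in $m$, with $l\ge m^{100}$. All $m$ kernels are then sampled in polynomial time, with failure probability at most $m/l$. Let $W$ be a BEC with capacity in a core. By Lemma~\ref{lem-process} with $k=0$, every order satisfies
\begin{equation*}
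-\tfrac14F(\bs)-\tfrac12-4\eta m\le\log_l\Delta\le-\tfrac14F(\bs)+17\eta m .
\end{equation*}
Let $F^\star$ be the largest score of a permutation of $\Sigma$. A $\delta_0$-solution has $F(\bs)\ge F^\star-\epsilon_0m/2-2$, and closing it gives a tour of length at most $2m-F(\bs)$. The shortest tour has length at least $\max(m,2m-F^\star-1)$. The ratio is thus at most $1+\epsilon_0/2+3/m$, which is below $1+\epsilon_0$ for large $m$.
\end{proof}

\subsection{The kernels $T_2$ and $T_3$}
A weighted mean does survive as a one-sided bound. Let $f_i(z)$ be the erasure probability of $W_i$ when $W$ is the BEC with erasure probability $z$, and put
\begin{equation*}
\chi(T)=\frac1l\sum_{i=1}^l\int_0^1f_i'(z)\ln f_i'(z)\,dz .
\end{equation*}
The following lemma adapts an averaging bound of Hassani, Alishahi and Urbanke for $T_2$ \cite{hau}.

\begin{lemma}
For any kernels in any order, the gap $\Delta(z)$ on the BEC satisfies
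\begin{equation*}
\int_0^1\Delta(z)\,dz\ge\exp\Bigl(-2-\sum_{k=1}^m\chi(T^{(\sigma_k)})\Bigr)-2h_2(1/N).
\end{equation*}
\end{lemma}
\begin{proof}
Each $f_i$ is an increasing bijection of $[0,1]$, and $\sum_if_i'=l$ by \eqref{eq-cons}. The chain rule then gives $\chi(T\otimes T')=\chi(T)+\chi(T')$. For the polynomials $f_b$ of $G_N$, the substitution $y=f_b(z)$ and Jensen's inequality give
\begin{equation*}
\int_0^1\Ex J\,dz=\Ex\int_0^1\frac{y(1-y)}{f_b'(f_b^{-1}(y))}\,dy\ge e^{-2-\chi(G_N)} .
\end{equation*}
It remains to apply Lemma~\ref{lem-gap}.
\end{proof}

We have $\chi(T_2)=\ln2-\frac12<0.279\ln2$. The kernel $T_3$ of \cite{source}, with rows $111$, $101$ and $011$, has the polynomials $1-(1-z)^3$, $2z^2-z^3$ and $z^2$. Hence
\begin{equation*}
\chi(T_3)=\tfrac13\left(\ln3+\tfrac{91}{27}\ln2-\tfrac{49}{18}\right)<0.217\ln3 .
\end{equation*}
Therefore no mixture of $T_2$ and $T_3$, in any order, has a scaling exponent below $3.58$ uniformly over the erasure channels.

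\appendices
\section{State systems: Proof of Lemma \ref{lem-state}}\label{app-state}
Let $Q=\{1,\dots,M\}$. In both systems, $p_s=x_s$ for a number $x_s$ given below. For a pair of states, we write $x=x_s$, $x'=x_{s'}$ and $\lambda=x'/x^2$. We abbreviate $I(W)$ to $I$.

\subsection{BMS channels}
We first show that, if $aI^2\le1$,
\begin{gather}
aI^2/4\le I(g_a(W))\le4aI^2,\label{eq-ga}\\
I(g_{a+1}(W))-I(g_a(W))\le4I^2.\label{eq-ginc}
\end{gather}
Let $\kappa_0=\kappa(W^-)=\kappa(W)^2$, which lies in $[I^2,4I^2]$ by \eqref{eq-std}. Mutual information is subadditive over conditionally independent outputs, and $I(W^-)\le\kappa_0$. This proves both upper bounds.

Now write the input as $S=\pm1$, and let $L$ be the sum of the $a$ conditional means of $S$, each given one output of $W^-$. By symmetry, each term has mean $\kappa_0S$ given $S$. So $\Ex[SL]=a\kappa_0$ and $\Ex L^2\le a\kappa_0+a^2\kappa_0^2$. The Cauchy--Schwarz inequality gives
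\begin{equation*}
\kappa(g_a(W))\ge\frac{a\kappa_0}{1+a\kappa_0}\ge\frac{aI^2}{2},
\end{equation*}
and the lower bound in \eqref{eq-ga} follows from \eqref{eq-std}.

Take $x_s=2^{-11(2M+s)}$, $C_s=[x_s,2x_s]$ and
\begin{equation*}
\mathcal A_{s,s'}=\{a:\lambda/32\le a\le7\lambda\}.
\end{equation*}
Here $\lambda\ge2^{33}$. For large $B$, we have $A_s\subset[x_s/2,3x_s]$. If $I\in A_s$, then \eqref{eq-ga} puts $I(g_a(W))$ in $[x'/512,252x']$. The other zones lie below $3x'/2048$ or above $1024x'$, so (S1) holds for large $B$.

If $I\in C_s$, the smallest $a$ is at most $\lambda/16$ and gives a capacity at most $x'$. The largest $a$ is at least $6\lambda$ and gives a capacity at least $3x'/2$. By \eqref{eq-ginc}, each increment is at most $16x^2\le x'/4$. Some $a$ therefore gives a capacity in $[3x'/2,7x'/4]$, and (S2) holds for large $B$.

\subsection{Erasure channels}
On a BEC, $I(g_a(W))=1-(1-I^2)^a$ lies in $[u-u^2,u]$, where $u=aI^2$. Let $\gamma=1/(100M)$, $x_s=\gamma^2(1+s/M)$, $C_s=[x_s,(1+\gamma)x_s]$ and
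\begin{equation*}
\mathcal A_{s,s'}=\{a:(1-3\gamma)\lambda\le a\le(1+\gamma)\lambda\}.
\end{equation*}
Since $1/(4\gamma^2)\le\lambda\le2/\gamma^2$, we can choose $B=O(M^4)$ that meets the size conditions of Definition~\ref{def-state} and has $1/B\le\gamma^3/8$. Then $A_s\subset[(1-\gamma)x_s,(1+2\gamma)x_s]$.

If $I\in A_s$, then $I(g_a(W))$ is within $6\gamma x'\le12\gamma^3$ of $x'$. The points $x_s$ are $100\gamma^3$ apart, and each zone is within $4\gamma^3$ of its point. This proves (S1).

If $I\in C_s$, let $a=\lfloor(1+\gamma/2)x'/I^2\rfloor$, which belongs to $\mathcal A_{s,s'}$. Then $I(g_a(W))$ is within $I^2+u^2\le10\gamma^4\le\gamma^3/10$ of the midpoint of $C_{s'}$. This core has length at least $\gamma^3$, which proves (S2).

\section{Kernel construction: Proof of Lemma \ref{lem-kernel}}\label{app-kernel}
In this appendix, $B\le l^\eta$ and $l$ exceeds a bound that depends only on $\eta$. We put
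\begin{equation*}
t=l^{1/2+\eta},\qquad \epsilon=2^{-l^\eta/2},
\end{equation*}
so that $2\epsilon<1/B$. For lists $L,L'$ of linear forms in $X$, we write $H_W(L'|L)=H(L'|L,Y)$. A form is \emph{polarized} if its entropy given $Y$ and the earlier forms is within $2\epsilon$ of $0$ or $1$.

\subsection{Preliminaries}
A random linear map $\Phi$ with values in $\Ft^r$ is \emph{universal} if $\Pb(\Phi v=0)\le2^{-r}$ for every $v\ne0$. We need the usual hashing bounds to hold for all channels at once.

\begin{lemma}\label{lem-hash}
Fix $L$ and $L'$, and let $\Phi$ be universal with values in $\Ft^r$. With probability at least $1-2^{-\sqrt l}$, the following hold for every BMS channel $W$.
\begin{enumerate}
\item[(a)] If $H_W(L'|L)\ge r+t$, then $H_W(\Phi L'|L)\ge r-\epsilon$.
\item[(b)] If $H_W(L'|L)\le r-t$, then $H_W(L'|\Phi L',L)\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Reduction to finitely many channels.} Let $K=\lceil\sqrt l\,\rceil$. In a \emph{grid channel}, $h_2(\theta)$ is uniform over a list of $K$ multiples of $1/K$, with repetitions allowed. There are $\binom{2K}{K}\le4^K$ grid channels. For any $W$, cut the domain of the quantile function of $h_2(\theta)$ into $K$ equal intervals. On each, round the supremum up, or the infimum down, to a multiple of $1/K$. This gives a degraded and an upgraded grid channel, whose equivocations differ by at most $3/K$.

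If $\tilde W$, with output $\tilde Y$, is degraded from $W$, then
\begin{align*}
0\le H_{\tilde W}(L'|L)-H_W(L'|L)&\le I(X;Y|\tilde Y)\\
&=l\bigl(H(\tilde W)-H(W)\bigr).
\end{align*}
Passing to either grid channel thus changes $H_W(L'|L)$ by at most $3\sqrt l\le t/2$. The conclusion of (a) is preserved by degrading, and that of (b) by upgrading. It suffices to treat grid channels, with $t/2$ in place of $t$.

\emph{Concentration.} Fix a grid channel. Each crossover probability $\theta_j$ is zero or at least $l^{-2}$, because $h_2(\theta)\le2\sqrt\theta$. Let $e_j$ be the noise bit at position $j$ and $P_{\theta_j}$ its law. The posterior probability of the true value of $L$ is
\begin{equation*}
P(L|Y)=\sum_{x\in\ker L}\ \prod_{j=1}^lP_{\theta_j}(e_j+x_j).
\end{equation*}
Condition on the set $\mathcal Z=\{j:\theta_j=0\}$. Changing one pair $(\theta_j,e_j)$ outside $\mathcal Z$ changes $-\log P(L|Y)$ by at most $2\log l$. Its mean given $\mathcal Z$ is a conditional entropy, which changes by at most $1$ when a position is added to $\mathcal Z$. We apply McDiarmid's inequality \cite{mcd} at both stages, to $L$ and to $(L,L')$. With $\Gamma=(L,Y)$, it follows that $-\log P(L'|\Gamma)$ is within $t/4$ of $H_W(L'|L)$, except with probability
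\begin{equation*}
8\exp\left(-\frac{(t/16)^2}{2l\log^2l}\right)\le\beta\triangleq2^{-l^\eta}.
\end{equation*}

\emph{Part (a).} Let $p_\Gamma$ be the restriction of $P(\cdot|\Gamma)$ to the values of $L'$ of probability at most $2^{-r-t/4}$. Its mass $\nu_\Gamma$ has mean at least $1-\beta$. Let $q_\Gamma$ be its image under $\Phi$, and put
\begin{equation*}
\xi(\Phi)=2^r\,\Ex_\Gamma\sum_{v\in\Ft^r}\bigl(q_\Gamma(v)-2^{-r}\nu_\Gamma\bigr)^2 .
\end{equation*}
Universality gives $\Ex\,\xi(\Phi)\le2^r\,\Ex_\Gamma\|p_\Gamma\|_2^2\le2^{-t/4}$. So $\xi(\Phi)\le2^{-t/8}$, except with probability $2^{-t/8}$. In that case, the law of $\Phi L'$ given $\Gamma$ is at mean total variation distance at most $\beta+2^{-t/16}\le2\beta$ from uniform. By continuity of entropy, its entropy is at least $r-h_2(2\beta)-2\beta l\ge r-\epsilon$.

\emph{Part (b).} Given $\Gamma$, list the values of $L'$ of probability at least $2^{-r+t/4}$. The list misses the true value with probability at most $\beta$. The probability that another listed value has the same hash as the true one is a function of $\Phi$ with mean at most $2^{-t/4}$. It is therefore at most $2^{-t/8}$, except with probability $2^{-t/8}$. In that case, $L'$ can be decoded with error probability at most $2\beta$, and Fano's inequality gives (b).

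The total failure probability over the grid channels is at most $4^K2^{-t/8}\le2^{-\sqrt l}$.
\end{proof}

\subsection{The switch}
Fix a core $[p,q]$ with its zone $A$, and integers $a,d,n\ge1$ with
\begin{equation}\label{eq-sizes}
\max(d,t+1)\le\frac{n}{4B}.
\end{equation}
A switch occupies $2n+2ad$ positions of $X$. Two blocks $X'$ and $X''$ have $n$ positions each, and the others form $d$ groups of $a$ pairs. In group $j$, let $V_j$ be the parity of the first pair. Let $L$ list, for all groups, the sums of the parity of the first pair with the parity of each other pair. Given $L$ and $Y$, the bit $V_j$ is seen through $g_a(W)$, independently for each group. We write $V=V_1^d$.

Choose uniformly and independently a matrix $\Phi'$ with $r'$ rows, a matrix $\Phi''$ with $r''$ rows, and row vectors $\psi_1,\dots,\psi_d$, where
\begin{equation*}
r'=\left\lceil n\left(1-q-\tfrac1{2B}\right)\right\rceil,\quad r''=\left\lceil n\left(1-p+\tfrac1{2B}\right)\right\rceil .
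\end{equation*}
The \emph{control forms} of the switch are $L$, $\Lambda=\Phi'(X',V)$ and $\Phi''X''$. Its \emph{output forms} are
\begin{equation*}
S_j=V_j+\psi_jX'',\qquad j=1,\dots,d .
\end{equation*}
Above the zone, $\Lambda$ reveals $V$. Below the zone, $X''$ stays uncertain and masks $V$. In the core, neither happens. To state this precisely, let
\begin{equation*}
\Psi_j=(\Phi''X'',S_1^j),\qquad E_j=H_W(S_j|L,\Lambda,\Psi_{j-1}).
\end{equation*}

\begin{lemma}\label{lem-switch}
With probability at least $1-2(d+1)2^{-\sqrt l}$, the following hold for every BMS channel $W$, where $y=H(g_a(W))$.
\begin{enumerate}
\item[(a)] If $I(W)\in[p,q]$, every $E_j$ is within $2\epsilon$ of $y$.
\item[(b)] If $I(W)$ is above $A$, every $E_j$ is at most $2\epsilon$. If it is below $A$, every $E_j$ is at least $1-2\epsilon$.
\item[(c)] If $I(W)\in A$ and $y\in[\frac1B,1-\frac1B]$, all but $3Bt$ of the $E_j$ are within $2\epsilon$ of $0$, $1$ or $y$.
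\end{enumerate}
\end{lemma}
\begin{proof}
The map $(X'',V_1^j)\mapsto\Psi_j$ is universal with $r''+j$ rows. Indeed, the image of a nonzero vector is uniform if its $X''$ part is nonzero, and is nonzero otherwise. For $0\le j\le d$, we apply Lemma~\ref{lem-hash} to $\Phi'$ conditioned on $(L,V_1^j)$, and to this map conditioned on $L$. With $z=H(W)$, the entropy of the hashed vector exceeds the number of rows by, respectively,
\begin{align*}
e'_j&=nz+(d-j)y-r',\\
e''_j&=nz-j(1-y)-r''.
\end{align*}
By \eqref{eq-sizes} and the choice of $r'$ and $r''$, for all $j$,
\begin{equation}\label{eq-ranges}
\begin{aligned}
I(W)\le q&\ \Rightarrow\ e'_j\ge t,\\
I(W)>q+1/B&\ \Rightarrow\ e'_j\le-t,\\
I(W)\ge p&\ \Rightarrow\ e''_j\le-t,\\
I(W)<p-1/B&\ \Rightarrow\ e''_j\ge t .
\end{aligned}
\end{equation}

\emph{Suppose that $I(W)\ge p$.} Then $H_W(X''|\Psi_0,L)\le\epsilon$. Adding $X''$ to the conditioning shows that $E_j$ is within $\epsilon$ of
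\begin{equation*}
E'_j=H_W(V_j|L,\Lambda,V_1^{j-1}).
\end{equation*}
If $e'_j\ge t$, then $H_W(\Lambda|L,V_1^j)\ge r'-\epsilon$. So $I(V_j;\Lambda|L,V_1^{j-1},Y)\le\epsilon$, and $|E'_j-y|\le\epsilon$. If $e'_{j-1}\le-t$, then $E'_j\le\epsilon$ by Lemma~\ref{lem-hash}(b). With \eqref{eq-ranges}, this proves (a) and the first half of (b). Since $e'_j$ decreases in steps of $y$, at most $2t/y+2$ indices fall under neither case. This proves (c) for $I(W)\ge p$.

\emph{Suppose that $I(W)<p$.} Then $e'_d\ge t$, so $H_W(\Lambda|L,V)\ge r'-\epsilon$. This remains true given $X''$, which occupies other positions. Dropping $\Lambda$ from the conditioning shows that $E_j$ is within $\epsilon$ of
\begin{equation*}
E''_j=H_W(S_j|L,\Psi_{j-1}).
\end{equation*}
If $e''_j\ge t$, then $H_W(\Psi_j|L)\ge r''+j-\epsilon$, and so $E''_j\ge1-\epsilon$. If $e''_{j-1}\le-t$, then $H_W(X'',V_1^{j-1}|L,\Psi_{j-1})\le\epsilon$, and so $|E''_j-y|\le\epsilon$. With \eqref{eq-ranges}, this proves the second half of (b). At most $2t/(1-y)+2$ indices fall under neither case, which completes (c).
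\end{proof}

\subsection{Proof of conditions 1) and 2)}
Let $n=\lfloor l/(4B)\rfloor$. For each triple $(s,s',a)$ with $a\in\mathcal A_{s,s'}$, we build one switch with core $C_s$ and
\begin{equation*}
d=\bigl\lceil l^{1-c(s,s')-3\eta}\bigr\rceil .
\end{equation*}
Condition \eqref{eq-sizes} holds because $n/(4B)\ge l^{1-2\eta}/20$. There are at most $B$ switches, each on at most $3n$ positions. We place them on disjoint positions, away from $X_1$ and $X_2$. The kernel lists, in this order:
\begin{enumerate}
\item[(i)] the forms $X_1+X_2$ and $X_2$;
\item[(ii)] a uniformly random ordered basis of the span of all control forms;
\item[(iii)] the output forms, switch by switch;
\item[(iv)] a uniformly random ordered basis of a fixed complement of the span of the preceding forms.
\end{enumerate}
As the positions are disjoint, the output forms have the entropies $E_j$ of Lemma~\ref{lem-switch}. These are positive on the useless channel, by part (b). So each output form is linearly independent of the earlier forms, and the list is a basis.

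Condition 1) is given by (i). Condition 2) follows from (S2), Lemma~\ref{lem-switch}(a) and $2\epsilon<1/B$.

\subsection{Proof of condition 3)}
The first $r$ forms of block (ii) or (iv) are a universal hash of a fixed basis of that block. We apply Lemma~\ref{lem-hash} for every $r$, conditioning on the span of the preceding blocks. Let $\bar H$ be the conditional entropy of the whole block. Its $i$-th form has entropy at least $1-\epsilon$ if $i\le\bar H-t$, and at most $\epsilon$ if $i-1\ge\bar H+t$. Each of the two blocks thus has at most $2t+2$ unpolarized forms.

If $I(W)\in A_s$, let $\mathcal J_{s'}$ consist of the output forms of the switches $(s,s',a)$ whose entropy is within $2\epsilon$ of $H(g_a(W))$. By (S1), their capacities lie in no zone other than $A_{s'}$. Let $\mathcal J_*$ consist of all the other indices. By Lemma~\ref{lem-switch}(b),(c) and (S1), the number of unpolarized forms in $\mathcal J_*$ is at most
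\begin{equation}\label{eq-count}
2+2(2t+2)+3B^2t\le l^{1/2+4\eta}.
\end{equation}
Put $\zeta=\min(I(W),H(W))$.

\emph{The case $\zeta\ge l^{-8}$.} Here $\varphi(W)\ge l^{-9\eta}$. Since $|\mathcal J_{s'}|\le B\,l^{1-c(s,s')}$ and $\varphi\le1$, we obtain \eqref{eq-special}. By \eqref{eq-count}, the left side of \eqref{eq-rest} is at most $l^{-1/2+4\eta}+(2\epsilon)^\eta$, and \eqref{eq-rest} follows.

\emph{The case $\zeta<l^{-8}$.} Now $I(W)$ is in no zone. Let $D=\lceil1/\eta\rceil+4$. We claim that all but $l^{1/2+4\eta}+1$ indices satisfy
\begin{equation}\label{eq-suction}
\min(I(W_i),H(W_i))\le\zeta^{D/4}.
\end{equation}

Assume first that $\zeta=H(W)$. Apply \eqref{eq-count} to the BEC with erasure probability $1/l$. The synthetic erasure probabilities sum to $1$, so all but $l^{1/2+4\eta}+1$ of them are at most $2\epsilon$. The $i$-th one is at least $l^{-D_i}$, hence $D_i\ge D$ for these indices. The union bound for the Bhattacharyya parameter states that $Z(W_i)$ is at most the sum of $Z(W)^{\mathrm{wt}(x)}$ over the vectors $x$ in the definition of $D_i$. Since $lZ(W)\le\zeta^{3/8}$, we get
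\begin{equation*}
H(W_i)\le\sum_{w\ge D}(lZ(W))^w\le2\zeta^{3D/8}\le\zeta^{D/4}.
\end{equation*}

Assume next that $\zeta=I(W)$. Apply \eqref{eq-count} to the BEC of capacity $1/l$. All but $l^{1/2+4\eta}+1$ synthetic capacities are at most $2\epsilon$. For these indices, $U_i$ is not determined by $U_1^{i-1}$ and fewer than $D$ positions of $X$, since its capacity would then be at least $l^{-D}$. On a BEC of capacity $u$, their capacities are thus at most $(lu)^D$. As $W$ is degraded from the BEC with $u=\sqrt{2\zeta}$, we get $I(W_i)\le(l\sqrt{2\zeta})^D\le\zeta^{D/4}$. This proves \eqref{eq-suction}.

We have $\zeta^{D/4}\le\zeta\,l^{-1/\eta}$. For the remaining indices, the minimum in \eqref{eq-suction} is at most $l\zeta$ by \eqref{eq-cons}. Since $\zeta^\eta\le2\varphi(W)$,
\begin{equation*}
\frac1l\sum_{i=1}^l\varphi(W_i)\le2\bigl(l^{-1}+2l^{-1/2+5\eta}\bigr)\varphi(W),
\end{equation*}
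which implies \eqref{eq-rest}.

\subsection{Error exponent and sampling}
Let $D^\star=\lceil l/\log^2l\rceil$ and $r=\lceil2D^\star\log l\rceil$. Consider block (ii) or (iv), if it has more than $r$ forms. A vector on which the block does not vanish is annihilated by the first $r$ forms of the block with probability at most $2^{-r}$. There are at most $(l+1)^{D^\star}$ vectors of weight at most $D^\star$. So, except with probability $2^{-D^\star}$, all later forms of the block have partial distance above $D^\star$. The other forms of the kernel number at most $2+2r+2l^{1-2\eta}=o(l)$. Hence $E(T)\ge1-\eta$ for large $l$.

The construction uses only random matrices and Gaussian elimination. It invokes Lemma~\ref{lem-hash} $O(l)$ times, so it fails with probability at most $O(l)2^{-\sqrt l}+2^{1-D^\star}\le1/l$. This completes the proof of Lemma~\ref{lem-kernel}.

\end{document}
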